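\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\SUBLEQ}{\texttt{SUBLEQ}}
\newcommand{\mem}{\mathtt{mem}}
\newcommand{\pc}{\mathtt{pc}}
\newcommand{\reg}[1]{\mathtt{#1}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}
\DeclareMathOperator{\rank}{rank}

\title{Rank Two Is Exactly What a Looped ReLU Layer Needs\\ for Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Sha, Shi, Song and Zhou proposed looped $\ReLU$ networks as programmable computers, and argued for their efficiency by writing each weight matrix as the identity plus a matrix of rank $O(\log n)$. We ask how much rank a computer needs, and settle the question for one looped layer of polynomial width working with $O(\log n)$-bit integers. A layer whose matrix is the identity plus rank \emph{two} emulates an $n$-word \SUBLEQ{} machine with $O(n)$ parameters and $O(1)$ loops per instruction. A layer whose matrix is the identity plus rank \emph{one} can also emulate the machine, but its optimal cost is $\Theta(n)$ loops per instruction. The lower bound is unconditional and allows any encoding of the machine in the initial state. The rank-two memory leaks and is refreshed, like DRAM. A departure from static storage is necessary: overwriting one of $n$ bits held in place requires total rank $\Omega(\sqrt{n/\log n})$, at every depth.
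\end{abstract}

\section{INTRODUCTION}

A neural network that is fed its own output can execute a program stored in its state. Giannou et al.~\cite{grs23} showed this for Transformers by implementing the one-instruction computer \SUBLEQ{} \cite{mp88}. Liang et al.~\cite{lss25} pursued the same goal with a $23$-layer $\ReLU$ perceptron. Their efficiency argument \cite[Section~6.1]{lss25} rests on an attractive idea: an instruction changes little of the state, so every weight matrix should differ from the identity by a matrix of rank $O(\log n)$. We treat this rank as a computational resource.

\begin{definition}[Rank of a Layer]\label{def:layer}
A layer of width $N$ is a map $\Phi(x)=\ReLU(Wx+b)$ with $W\in\R^{N\times N}$ and $b\in\R^N$. Its rank is $\rank(W-I)$.
\end{definition}

In a layer of rank $r$, each neuron keeps its own value and learns about all the others through $r$ shared numbers. A message meant for one memory cell therefore reaches the others too, and the only nonlinear event is that a neuron is clipped at zero. This leads to our question:
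\begin{center}
\textit{What is the smallest rank at which a looped layer is a random-access computer?}
\end{center}

The answer is two. For a machine with $n$ words, and networks of polynomial width on $O(\log n)$-bit integers, we prove the following.
\begin{itemize}
\item One layer of rank two and optimal width $O(n)$ emulates the machine with constant slowdown. As a consequence, a constant-depth network whose layers all have rank one executes one instruction per pass with $O(n)$ parameters (Theorem~\ref{thm:two:inf}).
\item For one layer of rank one, the optimal slowdown is $\Theta(n)$ (Theorem~\ref{thm:one:inf}). Such a layer runs every program, but its memory behaves like two stacks.
\item A memory that holds its bits in place, each at one of two fixed levels, needs total rank $\Omega(\sqrt{n/\log n})$ for a single write (Theorem~\ref{thm:static:inf}).
\end{itemize}

\paragraph{Roadmap.}
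Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:key} describes the components of their proofs. Section~\ref{sec:discuss} interprets the results and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{RELATED WORK}\label{sec:related}

\paragraph{Neural Networks as Stored-Program Computers.}
After \cite{grs23,lss25}, Turkcan \cite{tur26} enlarged the instruction set of the looped Transformer. Norton \cite{nor26} gave a formally verified ternary threshold network of depth $13$ for essentially the machine that we use. Neither work aims at small rank. With unbounded precision, constant width already gives Turing completeness \cite{ss95,bcw26}, and constant width implies constant rank. Those networks keep a whole tape in one number. At $O(\log n)$ bits per number, the memory must occupy $\Omega(n)$ neurons, and rank becomes a real restriction.

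\paragraph{Low-Rank Weights.}
Low-rank recurrent networks are a standard model in neuroscience \cite{mo18}. Closest to our setting, Chen, Li, Kim and Lavaei \cite{clkl26} rewrite an arbitrary $\ReLU$ layer of width $N$ using $O(N/r)$ diagonal-plus-rank-$r$ layers. At constant rank, this general conversion costs $O(N)$ different layers for each original one. Our computer needs a single layer, applied a constant number of times per instruction.

\paragraph{Memory from Clipping.}
The recursion $x\mapsto\max\{x+s,0\}$ is Lindley's equation for a queue \cite{lin52}, and is a one-sided form of the play operator of hysteresis theory. It is classical that families of such operators with a common scalar input remember a stack of past extrema \cite{bs96}. Frydrych \cite{fry26} builds a sequence model on this stack. Our two-stack description of rank one is in the same spirit, and its update rule is that of the planar convex hull algorithm of \cite{and79}. In our setting the neurons must also generate their own input, through linear feedback alone.

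\paragraph{Lower Bounds from Planarity.}
Planar separators yield quadratic lower bounds for planar circuits \cite{lt80}, and stack computations have long been studied through book embeddings of their graphs \cite{gks89}. We use both ideas. Our hard program produces, in constant amortized time each, outputs of which any sufficiently large set has high entropy. Related generators appear in \cite{cp14}. Combining a linear-time code \cite{spi96} with random multipliers is an idea used in \cite{di14}.

\section{PRELIMINARY}\label{sec:prelim}

\subsection{Notations}
We write $y_+=\max\{y,0\}$ and $[k]=\{1,\dots,k\}$, and identify $\Z_n$ with $\{0,\dots,n-1\}$. The number $n$ is a sufficiently large power of two, and logarithms are binary. Intervals consist of integers. The vector $e_1$ is the first standard basis vector.

\subsection{Key Concepts}

\begin{definition}[The Machine]\label{def:machine}
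A configuration of $\SUBLEQ_n$ consists of a memory $\mem\in\Z_n^n$ and a counter $\pc\in\Z_n$. An instruction reads $(\reg a,\reg b,\reg c)=(\mem[\pc],\mem[\pc+1],\mem[\pc+2])$ and sets $\mem[\reg b]\gets\mem[\reg b]-\mem[\reg a]$. If the result is $0$ or at least $n/2$, it sets $\pc\gets\reg c$. Otherwise it sets $\pc\gets\pc+3$.
\end{definition}

The test says that the result is nonpositive in two's complement. Halting is represented by a self-loop, as in \cite{lss25}. Code and data share the memory, so indirect loads, stores and jumps take $O(1)$ instructions by self-modification.

\begin{definition}[Emulation]\label{def:emulation}
A layer $\Phi$ of width $N$ emulates $\SUBLEQ_n$ with slowdown $T\ge1$ and range $B$ if $N\le B$ and there are $o\in\Z^N$ and $\mathrm{Out}:\Z\to\Z_n\cup\{\bot\}$ with the following property. Every configuration has an initial state $x_0$ whose orbit $x_{t+1}=\Phi(x_t)$ satisfies:
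\begin{itemize}
\item All entries of $W,b,o$ and of every $x_t$ are integers in $[-B,B]$.
\item Deleting the symbols $\bot$ from $(\mathrm{Out}(o^\top x_t))_{t\ge0}$ leaves the machine's sequence of counters $\pc_0,\pc_1,\dots$, and $\pc_k$ appears at a time at most $kT$.
\end{itemize}
\end{definition}

This definition asks for little, which strengthens the lower bound. Our constructions do more: they spend exactly $T$ loops on each instruction, and between instructions every memory word is a fixed linear combination of three neurons.

\begin{definition}[Bus]
Write $W=I+UV^\top$ with $U,V\in\R^{N\times r}$ having rows $u_i,v_i$. The bus at time $t$ is $s_t=V^\top x_t=\sum_i x_{t,i}v_i$, with coordinates $s_t^{(1)},\dots,s_t^{(r)}$. Thus
\[
x_{t+1,i}=(x_{t,i}+u_i^\top s_t+b_i)_+ .
\]
We call $u_i^\top s+b_i$ the increment of neuron $i$, and $v_i$ its outgoing weight.
\end{definition}

\section{MAIN RESULT}\label{sec:main}

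\begin{theorem}[Rank Two, Informal Version of Theorem~\ref{thm:two}]\label{thm:two:inf}
A layer of rank two and width $O(n)$ emulates $\SUBLEQ_n$ with slowdown $O(1)$ and range $n^{O(1)}$.
\end{theorem}

The width is optimal up to a constant. A program that prints its data through its counter (see Lemma~\ref{lem:program}) has $n^{\Omega(n)}$ possible counter sequences, so $(2B+1)^N\ge n^{\Omega(n)}$.

\begin{theorem}[Rank One, Informal Version of Theorems~\ref{thm:oneup} and~\ref{thm:onelow}]\label{thm:one:inf}
A layer of rank one emulates $\SUBLEQ_n$ with slowdown $24n+12$ and range $n^{O(1)}$. For every fixed $\kappa$, every emulation with range $n^\kappa$ by a layer of rank at most one has slowdown $\Omega(n)$.
\end{theorem}

\begin{theorem}[Writing in Place, Informal Version of Theorem~\ref{thm:static}]\label{thm:static:inf}
Suppose that a $\ReLU$ network of polynomial width on $O(\log n)$-bit integers holds $n$ bits in $n$ neurons, using two fixed levels, and can reset any one bit in a pass. Then the ranks of its layers sum to $\Omega(\sqrt{n/\log n})$.
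\end{theorem}

\section{IMPLEMENT KEY FUNCTIONS}\label{sec:key}

\subsection{Control}
All neurons update at once, so control neurons must be erased without a separate reset wire. We let the first bus coordinate alternate between values near $H$ and values near $-H$, for a large $H$. Each sign activates one group of neurons and erases the other.

\begin{lemma}[Controller, Informal Version of Lemma~\ref{lem:control}]\label{lem:control:inf}
Using $O(P)$ neurons, a layer can apply any map with $P$ affine pieces to its own first bus coordinate at every loop.
\end{lemma}

\subsection{Read and Write}
A word is stored as the second difference $x-2x'+x''$ of three neurons that leak at equally spaced rates. Neither the leak nor the bus changes this quantity until a neuron is clipped. Clipping all three erases the word, and the resulting jump on the bus reveals its value.

\begin{lemma}[Memory, Informal Version of Lemmas~\ref{lem:cell} and~\ref{lem:stack}]\label{lem:memory:inf}
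Six neurons form a cell that can be read or written in $O(1)$ loops and contributes nothing to the bus between accesses, provided it is refreshed regularly. A bank of $3n$ neurons driven by one scalar can be filled with $n$ words and emptied in reverse order.
\end{lemma}

\subsection{\texorpdfstring{\SUBLEQ}{SUBLEQ} Instruction}
At rank two, the running sum of the bus is a head moving in the plane. Cell $i$ is clipped only when the head comes near the $i$-th of $n$ tangents to a parabola, so the head can reach any cell without disturbing the others. Each instruction makes its own memory accesses and refreshes one further cell. At rank one, we instead pour the whole memory back and forth between two banks.

\subsection{The Obstruction at Rank One}

\begin{lemma}[Two Stacks, Informal Version of Lemma~\ref{lem:twostack}]\label{lem:twostack:inf}
On a periodic orbit, a rank-one layer of polynomial range is simulated with constant amortized overhead by a two-stack automaton with $O(\log n)$-bit states and symbols.
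\end{lemma}

\begin{proof}[Proof sketch of the lower bound]
The graph of a two-stack computation is planar. It splits into pieces of about $m^2$ steps, each determined by $O(m\log n)$ bits. We write a program that prints a word every $O(1)$ instructions on average, such that any $\mu=\Theta(n)$ of the words in a long sweep carry $\Omega(n\log n)$ bits. If $m$ is a small multiple of $n$, a piece prints fewer than $\mu$ words. Hence $\Omega(n^2)$ loops are spent on $O(n)$ instructions.
\end{proof}

\section{DISCUSSION AND EXTENSION}\label{sec:discuss}

\subsection{Comparison with the Low-Rank Decomposition of Liang et al.}
The computer of \cite{lss25} stores bits in place, and its rank budget is $O(\log n)$ per layer. Its write step \cite[Lemma~A.3]{lss25} multiplies two data-dependent vectors entrywise, and this operation is not counted as a layer. Theorem~\ref{thm:static} shows that, at polynomial range, the write step cannot be carried out by $\ReLU$ layers within that budget. Theorem~\ref{thm:two} shows that the goal is nevertheless attainable with a different memory. The rank drops to two, and $O(n)$ parameters serve $n$ words of $\log n$ bits each.

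\subsection{Why the Threshold Is Two}
Put $P_t=(s_0+\dots+s_{t-1},\,t)\in\R^{r+1}$. A neuron that is zero at time $0$ has value
\[
x_{t,i}=\max_{0\le\tau\le t}\langle (u_i,b_i),P_t-P_\tau\rangle
\]
at time $t$. Such neurons therefore remember the convex hull of a path. In the plane, the new point can alter only the ends of the upper and lower chains of the hull. In three dimensions it can choose which side of the hull to extend.

Refreshing has a similar explanation. On a periodic orbit with mean bus $\bar s$, neuron $i$ is clipped by $-(u_i^\top\bar s+b_i)$ per loop on average. These rates have only $r$ degrees of freedom, so they cannot follow an arbitrary pattern of memory accesses.

\subsection{Limitations}
The constructions use exact arithmetic, and the exponent in the range $n^{O(1)}$ is large. We make no claim about noise or training. The rank-one construction has polynomial rather than linear width. The lower bound uses the requirement that an emulation remain correct, and within its range, for all time.

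\section{CONCLUSION}\label{sec:conclusion}
One shared scalar makes a looped $\ReLU$ layer a programmable computer, at a cost per instruction proportional to its memory. A second shared scalar brings the cost down to a constant at optimal width, so further rank can improve time and width only by constant factors.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Section~\ref{app:basic} builds the controller and the memory. Sections~\ref{app:two} and~\ref{app:one} assemble the computers of rank two and rank one. Section~\ref{app:low} proves the lower bound at rank one, and Section~\ref{app:static} treats writing in place.

\section{CONTROL, READ AND WRITE}\label{app:basic}

\begin{lemma}[Controller, Formal Version of Lemma~\ref{lem:control:inf}]\label{lem:control}
Assume the following:
\begin{itemize}
\item $R\ge1$ and $H\ge2R+1$ are integers.
\item $D$ is a union of $P\ge1$ disjoint intervals, each inside $[H-R,H+R]$ or $[-H-R,-H+R]$, and $\varphi:D\to\Z^r$ is affine on each of them.
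\item The neurons already present contribute $m_te_1$ to the bus at time $t$, with $m_t\in\Z$.
\end{itemize}
Then we can add $O(P)$ neurons, whose increments depend only on $s^{(1)}$, so that
\[
s_{t+1}=\varphi(s_t^{(1)})+m_{t+1}e_1
\]
as long as $s^{(1)}_0,\dots,s^{(1)}_t$ lie in $D$ and alternate in sign. Their initial values can be chosen to give $s_0=\sigma e_1$ for any $\sigma\in[m_0,m_0+3H]$. Their weights and values are integers of size $O(H+\max\|\varphi\|_\infty)$.
\end{lemma}

\begin{proof}
For $\epsilon\in\{\pm1\}$, let $f_\epsilon(y)=\varphi(\epsilon y)$ if $y>0$ and $\epsilon y\in D$, and let $f_\epsilon(y)=0$ otherwise. Put $v_{\epsilon,\theta}=f_\epsilon(\theta+1)-2f_\epsilon(\theta)+f_\epsilon(\theta-1)$. Summing second differences gives, for integers $y\le H+R$,
\[
f_\epsilon(y)=\sum_{\theta=H-R-1}^{H+R}v_{\epsilon,\theta}\,(y-\theta)_+ .
\]
Only $O(P)$ coefficients are nonzero. For each of them, add a neuron of \emph{group} $\epsilon$ with increment $\epsilon s^{(1)}-\theta$, outgoing weight $v_{\epsilon,\theta}$ and initial value $0$.

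Suppose that $s_t^{(1)}\in D$ has sign $\epsilon$, that group $\epsilon$ is zero, and that the other group has values at most $2R+1$. After the loop, group $\epsilon$ has values $(|s_t^{(1)}|-\theta)_+\le2R+1$ and contributes $\varphi(s_t^{(1)})$. The other group receives increments at most $-2H+2R+1\le-(2R+1)$ and becomes zero. This is the same hypothesis for the opposite sign, so induction applies.

Finally, add one neuron with increment $-3H$, outgoing weight $e_1$ and initial value $\sigma-m_0$. It sets $s_0$ and is zero afterwards.
\end{proof}

We describe memory neurons in a moving coordinate.

\begin{definition}[Probes, Walls and Triples]
A neuron of rate $\rho>0$ is probed at heights $h_0,h_1,\dots\ge0$ if its successive values satisfy $x_{k+1}=(x_k+h_{k+1}-h_k-\rho)_+$. Its wall $w_k=h_k-x_k$ then satisfies
\begin{equation}\label{eq:wall}
w_{k+1}=\min\{w_k+\rho,\;h_{k+1}\}.
\end{equation}
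We always start with $w_0\ge0$. Probe $k+1$ hits the neuron if $h_{k+1}\le w_k+\rho$, and misses it if $h_{k+1}\ge w_k+\rho$. A triple consists of three neurons $x,x',x''$ of rates $\rho,\rho+\nu,\rho+2\nu$, probed at the same heights. Its content is $x-2x'+x''$.
\end{definition}

The following facts are immediate from these formulas.
\begin{itemize}
\item[(F1)] Walls stay nonnegative, so a probe at height at most $\rho$ hits.
\item[(F2)] A probe at height $0$ sets the wall to $0$. The $k$-th probe after it misses if its height is at least $k\rho$.
\item[(F3)] A probe that misses all of a triple preserves its content. A probe that hits all of it sets it to $(0,0,0)$.
\item[(F4)] From $(0,0,0)$, raising the height by $\rho+a$ with $0\le a\le\nu$ gives $(a,0,0)$, which has content $a$.
\end{itemize}

\begin{lemma}[Cell, Formal Version of the First Part of Lemma~\ref{lem:memory:inf}]\label{lem:cell}
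Assume the following:
\begin{itemize}
\item $A\ge1$ is an integer, $F=3nA$ and $G=(F+2n)A$.
\item A cell consists of a slow triple of rates $n,2n,3n$ and a fast triple of rates $F,F+n,F+2n$, probed together. It stores $a\in\Z_n$ if both contents equal $a$.
\item Every probe comes at most $A$ probes after an earlier probe at height $0$.
\end{itemize}
Then probes at heights at least $G$ preserve both contents. If the cell stores $a$, a probe at height $F$ changes the (slow, fast) contents to $(a,0)$. From any state, the following probes make the cell store $a$:
\[
\begin{array}{c|ccccc}
\text{height}&0&n+a&F&2F+a&G\\ \hline
\text{contents}&(0,0)&(a,0)&(a,0)&(a,a)&(a,a)
\end{array}
\]
\end{lemma}

\begin{proof}
By (F2), heights at least $F$ miss the slow triple, and heights at least $G$ miss both triples. By (F1), heights at most $F$ hit the fast triple, and height $0$ hits both. Now apply (F3), together with (F4) for the slow triple at height $n+a$ and for the fast triple at height $2F+a$.
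\end{proof}

\begin{lemma}[Bank, Formal Version of the Second Part of Lemma~\ref{lem:memory:inf}]\label{lem:stack}
Assume the following:
\begin{itemize}
\item $\nu=6n$, $\sigma_j=3\nu j$ and $G=(2n+1)(3n+2)\nu$.
\item A bank consists of $n$ triples probed together, where triple $j\in[n]$ has rates $\sigma_j,\sigma_j+\nu,\sigma_j+2\nu$.
\item $a_1,\dots,a_n\in\Z_n$, and $E_j=\sum_{i\le j}(\sigma_i+a_i)$.
\item Probe $0$ has height $0$. For $j\in[n]$, probe $j$ (a push) has height $E_j$, and probe $k=2n+1-j$ (a pop) has height $E_j+(k-j)\sigma_j-n$.
\end{itemize}
Then all heights lie in $[0,G]$. The contents are $(a_1,\dots,a_j,0,\dots,0)$ after probe $j$, and $(a_1,\dots,a_{j-1},0,\dots,0)$ after probe $2n+1-j$.
\end{lemma}

\begin{proof}
Put $d_i=\sigma_i+a_i$. These numbers increase with $i$.

\step{Step 1: Pushes.}
After probe $j$, the neuron of rate $\rho$ has value $\sum_{i\le j}(d_i-\rho)_+$. On the rates of triple $l$, the function $\rho\mapsto(d_i-\rho)_+$ is zero if $i<l$, is affine if $i>l$, and takes the values $(a_l,0,0)$ if $i=l$. This gives the contents. Clearly $0\le E_j\le G$.

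\step{Step 2: Pops.}
We show by downward induction on $j$ that probe $k=2n+1-j$ hits the triples $l\ge j$ and misses the triples $l<j$. By (F3), this suffices.

After probe $n$, the wall at rate $\rho$ is $\sum_{i\le n}\min\{d_i,\rho\}$. Earlier pops missed the triples $l\le j$. For their neurons, wall plus rate just before probe $k$ therefore equals
\[
\theta(\rho)=\sum_{i\le n}\min\{d_i,\rho\}+(k-n)\rho .
\]
We have $\theta(\sigma_j)=E_j-a_j+(k-j)\sigma_j$. So the height $h$ of the probe satisfies
\[
0\le\theta(\sigma_j)-n\le h\le\theta(\sigma_j)\le k\sigma_j\le G .
\]
A neuron of a triple $l<j$ has $\rho\le\sigma_j-\nu$. Hence $\theta(\rho)\le\theta(\sigma_j)-\nu\le h$, and it is missed. The neuron of rate $\sigma_j$ is hit. All walls are equal after probe $0$, so by \eqref{eq:wall} they are nondecreasing in the rate from then on. Thus every faster neuron is hit as well.
\end{proof}

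\section{RANK TWO AS RANDOM-ACCESS COMPUTER}\label{app:two}

\begin{theorem}[Rank Two, Formal Version of Theorem~\ref{thm:two:inf}]\label{thm:two}
There are absolute constants $L,\kappa$ and layers $\Phi$ of rank at most two and width $O(n)$ such that:
\begin{itemize}
\item $\Phi$ emulates $\SUBLEQ_n$ with range $n^\kappa$, using exactly $2L$ loops per instruction.
\item On the orbits of this emulation, $\Phi$ agrees with a composition of two layers of rank one. Hence a $4L$-layer network of rank-one layers, with $O(n)$ parameters, executes one instruction per pass.
\end{itemize}
\end{theorem}

\begin{proof}
Steps 1--3 describe an abstract machine that takes $L$ rounds per instruction. Steps 4 and 5 realize each round by two loops.

\step{Step 1: Addressing.}
Take cells $0,\dots,n-1$ from Lemma~\ref{lem:cell}, with $A=2nL$. The machine has a head in $\Z^2$. Every round moves the head, possibly by zero. If the new position is $(X,Y)$, cell $i$ is probed at height
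\[
h_i=X-2iY+Gi^2 .
\]
At the position $(Ga^2+e,\,Ga)$, this height is $G(a-i)^2+e$. We use only such positions, with $a\in\Z_n$ and $e\ge0$. So cell $a$ is probed at height $e$, and all other cells keep their contents.

The home position is $(G,0)$. The move $(Ga^2,Ga)$ takes the head from home to cell $a$ with $e=G$, and the opposite move takes it back. Moves in the first coordinate change $e$, and do not require knowing $a$.

Let the \emph{imbalance} $C$ be the sum of all slow contents minus the sum of all fast contents.

\step{Step 2: Rounds.}
The machine has a phase $j\in\Z_L$, which advances in every round, and registers $r_1,\dots,r_7\in[0,2n-1]$. Each phase has one of three types.
\begin{itemize}
\item \emph{Rotate:} replace the registers by $(r_2,\dots,r_7,r_1)$, without moving the head.
\item \emph{Table:} move the head and add a vector to the registers. Both are functions of $(j,r_1)$.
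\item \emph{Sense:} with $r_1=0$, move the head by $(F-G,0)$ and load the new imbalance into $r_1$.
\end{itemize}
Rotations bring any register to the front. So for registers $r,r'$ and any function $f$, the assignments $r\gets f(r)$ and $r'\gets r'+f(r)$ take $O(1)$ rounds, provided the results are in range. So do the moves between home and cell $r$.

Suppose the head is at a cell with $e=G$. To \emph{write} $r_1$, make the five probes of Lemma~\ref{lem:cell} by table rounds. To \emph{read}, set $r_1\gets0$ and sense. This loads the stored word into $r_1$. Then make the same five probes to restore the cell.

We rotate only outside these sequences of probes. Thus $C=0$ before and after a rotation, and at the start of any round $C$ equals either $0$ or $r_1$, according to the phase.

\step{Step 3: One instruction.}
Name the registers $\pc,\reg a,\reg b,\reg c,\reg x,\reg y,\reg i$. Let $\chi(y)=1$ if $y=0$ or $y\ge n/2$, and $\chi(y)=0$ otherwise. Execute:
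\begin{enumerate}
\item For $r=\reg a,\reg b,\reg c$ in turn: $r\gets\mem[\pc]$; $\pc\gets(\pc+1)\bmod n$.
\item $\reg x\gets\mem[\reg a]$; $\reg y\gets\mem[\reg b]$; $\reg y\gets\reg y+n-\reg x$; $\reg y\gets\reg y\bmod n$; $\mem[\reg b]\gets\reg y$.
\item $\reg c\gets\reg c+n\chi(\reg y)$; $\pc\gets\pc+n\chi(\reg y)$; $\reg c\gets(\reg c-n)_+$; $\pc\gets\pc\cdot\mathbf 1[\pc<n]$; $\pc\gets\pc+\reg c$.
\item $\reg x\gets\mem[\reg i]$; $\reg i\gets(\reg i+1)\bmod n$.
\end{enumerate}
Lines 1--3 implement Definition~\ref{def:machine}. The number $L$ of rounds is an absolute constant, since $n,F,G$ affect only the entries of the tables.

Line 4 is the refresh. It probes each cell at height $0$ once every $nL$ rounds. Initially, put the head at home, set all registers except $\pc$ to zero, and give each cell the walls it has just after its word is written. Since $nL+4\le A$, the hypothesis of Lemma~\ref{lem:cell} holds forever.

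\step{Step 4: Encode the registers.}
Set unused table entries to zero, and let $\Delta=n^{O(1)}$ bound the absolute values of both coordinates of every move. Put $Q=16n+4\Delta$ and $K=Q^6$. Encode the phase and registers as
\[
z=(jQ+r_1)K+\sum_{l=2}^7r_lQ^{7-l}.
\]
The sum is at most $4nQ^5\le K/4$, so $z$ lies in the interval $Z_{j,r_1}=(jQ+r_1)K+[0,K/4]$. There are $2nL$ such intervals. They remain disjoint if each is shifted by at most $\Delta\le K/4$.

The move $(\xi,\eta)$ of the round and the current imbalance $C$ are constant on each interval. Let $z'$ and $C'$ be the code and the imbalance after the round. Then
\begin{equation}\label{eq:psi}
z'-KC'=\psi(z)
\end{equation}
for an integer-valued function $\psi$ that is affine on each interval. To see this, let $j'$ be the next phase.
\begin{itemize}
\item In a rotation, $C'=0$ and $z'=j'QK+Q\bigl(z-(jQ+r_1)K\bigr)+r_1$.
\item In a table round, $z'-z$ and $C'$ are functions of $(j,r_1)$.
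\item In a sense round, $z'=z+(j'-j)QK+KC'$.
\end{itemize}

\step{Step 5: The layer.}
Let $R=(LQ+1)K$ and $H=2R+1+G+2n\Delta$. The neuron of rate $\rho$ in cell $i$ gets the increment
\[
s^{(1)}-2i\,s^{(2)}-\rho/2 .
\]
All rates are even, so the biases are integers. The outgoing weights are $(K,-2K,K)$ on slow triples and $(-K,2K,-K)$ on fast triples, all in the first bus coordinate. Thus the memory contributes $KCe_1$. Add the controller of Lemma~\ref{lem:control} for the map defined, for $z$ in the intervals above, by
\[
\varphi(H+z)=(-H-z+\xi-KC,\;\eta),\qquad \varphi(-H-z+\xi)=(H+\psi(z),\;0).
\]
By Step 4, $\varphi$ is well defined and has $4nL$ affine pieces.

Suppose that the bus at the start of a round is $(H+z,0)$. We can arrange this at time $0$, where $C=0$. In the first loop, every memory increment $H+z-\rho/2$ is positive and is affine in $\rho$. So no memory neuron is clipped, the contents are unchanged, and the next bus is $(-H-z+\xi,\eta)$. Over the two loops, a memory neuron therefore undergoes
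\[
x\mapsto(x+\xi-2i\eta-\rho)_+ .
\]
This is exactly the probe of Step 1. By \eqref{eq:psi}, the bus then equals $(H+\psi(z)+KC',0)=(H+z',0)$. By induction, the layer follows the abstract machine.

Choose $o$ so that $o^\top x=s^{(1)}$. Let $\mathrm{Out}$ return the register $\pc$ on values $H+z$ of phase $0$, and $\bot$ otherwise. The width is $6n+O(nL)$. Between rounds a memory neuron is at most its height, by (F1), and within a round it gains at most $H+R$. So all weights and values are $n^{O(1)}$.

\step{Step 6: Split into rank-one layers.}
Let $U_1,U_2$ and $V_1,V_2$ be the columns of $U$ and $V$. Apply first $x\mapsto\ReLU(x+U_2V_2^\top x)$ and then $x\mapsto\ReLU(x+U_1V_1^\top x+b)$.

The vector $U_2$ is supported on the memory and is constant on each triple, so $V_1^\top U_2=0$. Also, $s^{(2)}\ne0$ only in the second loop of a round. At that time every memory neuron is at least $H-G\ge2n\Delta$, so the first map clips nothing. Hence the composition equals $\Phi$ on the orbit.
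\end{proof}

\section{RANK ONE AS PROGRAMMABLE COMPUTER}\label{app:one}

\begin{theorem}[Formal Version of the Upper Bound in Theorem~\ref{thm:one:inf}]\label{thm:oneup}
A layer of rank one emulates $\SUBLEQ_n$ with range $n^{O(1)}$, using exactly $24n+12$ loops per instruction.
\end{theorem}

\begin{proof}
Take two banks from Lemma~\ref{lem:stack}, numbered $0$ and $1$, with $G$ as in that lemma. Let $C\in[-n^2,n^2]$ be the total content of bank $0$ minus that of bank $1$.

\step{Step 1: An automaton that pours the memory.}
Consider a finite automaton of the following kind. In round $k$ it is in state $q_k$, probes bank $k\bmod2$ at height $h(q_k)\in[0,G]$, and observes the resulting value $C_k$. The pair $(q_k,C_k)$ determines $q_{k+1}$.

A \emph{transfer} from a full bank $X$ to the other bank $Y$ takes $2n+1$ rounds. It probes $Y$ at height $0$, and then $n$ times pops $X$ and pushes on $Y$. The change in $C$ reveals each popped word. The next transfer starts at once with the roles exchanged. Thus probes alternate between the banks, and each bank repeatedly goes through the $2n+1$ probes of Lemma~\ref{lem:stack}.

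An instruction consists of four transfers. The first records $\reg a,\reg b,\reg c$ as they pass, and the second records $\mem[\reg a]$ and $\mem[\reg b]$. The third substitutes the new word at address $\reg b$. The fourth restores the original order and updates $\pc$.

The automaton stores the round number modulo $4(2n+1)$, the previous value of $C$, the current sum $E_j$ for each bank, and $O(1)$ words. These determine all heights, and the number $M$ of states is $n^{O(1)}$. Number the states $0,\dots,M-1$. The state $q_k$ determines $\epsilon(q_k)=(-1)^k$.

\step{Step 2: The intended bus.}
Put $K=G+1$, $J=(2n^2+1)M$, $R=7KJ$ and $H=2R+1$. The number
\[
\iota_k=(2n^2+1)q_k+n^2-\epsilon(q_k)C_k\in[0,J-1]
\]
determines $(q_k,C_k)$. Define
\[
g_{3k}=h(q_k),\qquad g_{3k+1}=K(J+\iota_k),\qquad g_{3k+2}=K(4J+\iota_k),
\]
and let the intended bus be $s_t=(-1)^t(H-g_t-g_{t+1})$.

\step{Step 3: This bus performs the probes.}
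A neuron of rate $\rho$ in bank $\beta$ gets the increment $(-1)^\beta s-\rho/6$. The triples of bank $\beta$ get outgoing weights $(-1)^\beta(K,-2K,K)$, so the memory contributes $KC$ to the bus.

Under the intended bus, such a neuron is probed at every loop with rate $\rho/6$. Its height at time $t$ is $g_t$ if $t\equiv\beta\pmod2$, and $H-g_t$ otherwise. This height is $h(q_k)$ at the times $3k$ with $k\equiv\beta\pmod 2$, and is at least $G$ at all other times.

Each bank sees height $0$ every $6(2n+1)$ loops, and $(2n+1)\rho\le G$. By (F2), the probes at the other times miss. So six loops act on the walls as one probe of rate $\rho$, and the contribution of the memory at time $t$ is $m_t=KC_{\lfloor t/3\rfloor}$.

At time $0$, we start with bank $0$ just probed at height $0$. Bank $1$ has the walls it would have three loops after the last of $n$ pushes that load the initial memory.

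\step{Step 4: The controller generates this bus.}
For $t=3k,3k+1,3k+2$, the number $\lfloor(H-|s_t|)/K\rfloor$ equals
\[
J+\iota_k,\qquad 5J+2\iota_k,\qquad 4J+\iota_k,
\]
respectively. The three ranges are disjoint, and $0\le H-|s_t|<R$. Thus $s_t$ determines $t\bmod3$, $q_k$ and $C_k$, and hence $q_{k+1}$.

We claim that $s_t$ determines $s_{t+1}-m_{t+1}$. For $t=3k$ and $t=3k+1$, both terms are functions of $(q_k,C_k)$. For $t=3k+2$, put $q=q_{k+1}$. Then
\[
s_{3k+3}-KC_{k+1}=\epsilon(q)\Bigl(H-h(q)-K\bigl(J+(2n^2+1)q+n^2\bigr)\Bigr),
\]
which does not involve $C_{k+1}$. This proves the claim.

So $s_{t+1}=\varphi(s_t)+m_{t+1}$ for a single function $\varphi$, valid for all runs, on a domain of $n^{O(1)}$ points. Apply Lemma~\ref{lem:control} with one-point intervals. Since $|m_0|\le R$, the required $s_0$ can be set. By induction, the actual bus is the intended one.

Let $\mathrm{Out}$ read $\pc$ from the bus at the first loop of each instruction, and return $\bot$ otherwise. All numbers are $n^{O(1)}$, and an instruction takes $3\cdot4(2n+1)$ loops.
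\end{proof}

\section{LOWER BOUND FOR RANK ONE}\label{app:low}

A \emph{two-stack automaton} has finitely many states and stack symbols. Its state determines the next step: push a specified symbol on a specified stack, pop a specified stack, or do neither. The next state is an arbitrary function of the state and of the popped symbol, if there is one.

\begin{lemma}[Two Stacks, Formal Version of Lemma~\ref{lem:twostack:inf}]\label{lem:twostack}
Assume the following:
\begin{itemize}
\item $\Phi$ has rank at most one and width $N\le B$, where $B\ge2$.
\item The entries of $W,b,o$ are integers in $[-B,B]$, and $\tau_{\max}\ge1$.
\end{itemize}
Then there is a two-stack automaton with $(B\tau_{\max})^{O(1)}$ states and symbols with the following property. Let $x_0,\dots,x_\tau$, with $\tau\le\tau_{\max}$, be consecutive states of a periodic orbit in $\{0,\dots,B\}^N$. From a suitable configuration with at most $N+2$ stack symbols, the automaton computes $o^\top x_0,\dots,o^\top x_\tau$ in order, in $O(N+\tau)$ steps.
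\end{lemma}

\begin{proof}
Write $W-I=uv^\top$ with integer vectors whose entries are at most $B+1$ in absolute value. Put $s_t=v^\top x_t$ and $\delta_{t,i}=(-x_{t,i}-u_is_t-b_i)_+$. Then
\begin{equation}\label{eq:clip}
x_{t+1}=x_t+us_t+b+\delta_t .
\end{equation}
The automaton keeps $t$, $s_t$, $o^\top x_t$ and $S_t=s_0+\dots+s_{t-1}$ in its state. By \eqref{eq:clip}, it can update them once it knows $v^\top\delta_t$ and $o^\top\delta_t$.

\step{Step 1: The neurons that are clipped.}
If $u_i=0$, the sequence $x_{t,i}$ is monotone and periodic, hence constant, and $\delta_{t,i}=-b_i$.

Now fix a sign $\epsilon$ and consider the neurons with $\epsilon u_i>0$. Put $y_{t,i}=x_{t,i}/|u_i|$ and $\sigma_i=-b_i/|u_i|$, so that
\[
y_{t+1,i}=(y_{t,i}+\epsilon s_t-\sigma_i)_+ .
\]
Number these neurons in nondecreasing order of $\sigma_i$. Let $\bar s$ be the mean of the bus over a period. By \eqref{eq:clip}, the mean of $\delta_{t,i}$ is $|u_i|(\sigma_i-\epsilon\bar s)$. So $\delta_{t,i}$ is positive at some time if and only if $\sigma_i>\epsilon\bar s$. Call such neurons \emph{active}. They form a final segment of the numbering, and all other neurons of this sign have $\delta_{t,i}=0$ throughout.

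\step{Step 2: Active neurons are ordered.}
Let $i<j$ be active. At some time $y_{t,j}=0\le y_{t,i}$. The update preserves the inequality $y_{t,j}\le y_{t,i}$, and the orbit is periodic, so it holds at all times. Hence the tentative values $\tilde y_i=y_{t,i}+\epsilon s_t-\sigma_i$ are nonincreasing along the active neurons. Those with $\tilde y_i<0$ form a final segment.

\step{Step 3: One stack for each sign.}
A symbol $(i,j,\alpha,t')$ represents a block of active neurons $i\le l\le j$ that currently satisfy
\[
y_{t,l}=\epsilon S_t-\alpha-\sigma_l(t-t') .
\]
The stack holds a bottom marker and a partition of the active neurons into blocks, with the largest indices on top. Initially the blocks are $(i,i,-y_{0,i},0)$.

To simulate loop $t$, pop until reaching the marker or a block that contains a neuron with $\tilde y_l\ge0$. Push back the marker, or the part of that block with $\tilde y_l\ge0$. By Step 2, all active neurons with $\tilde y_l<0$ have now been seen. If there are any, push them as a single block with $\alpha=\epsilon S_{t+1}$ and $t'=t+1$. This maintains the invariant.

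A popped symbol and the state determine $\delta_{t,l}=|u_l|(-\tilde y_l)_+$ on the whole block. So one transition adds the block's contributions to $v^\top\delta_t$ and $o^\top\delta_t$.

Every stored quantity is an integer, or a ratio of two integers, of size $(B\tau_{\max})^{O(1)}$. The transitions do not depend on the orbit. There are at most four pushes per loop, and the number of pops exceeds the number of pushes by at most $N+2$.
\end{proof}

We use the following theorem of Frederickson \cite{fre87}. For $m\ge1$, the edges of a planar graph with $\nu$ vertices can be divided into $O(1+\nu/m^2)$ regions. Each region has $O(m^2)$ vertices, of which $O(m)$ are shared with other regions.

\begin{lemma}[Short Descriptions]\label{lem:planar}
Assume the following:
\begin{itemize}
\item A two-stack automaton has at most $\Lambda\ge2$ states and symbols, and $m\ge1$.
\item A run starts with $N_0$ stack symbols, and $N_0$ plus its number of steps is $\nu\le\Lambda$.
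\end{itemize}
Then the steps split into an exceptional set of size $O(N_0m)$ and $O(1+\nu/m^2)$ pieces. The trace of each piece, meaning the list of its steps with the states they enter, belongs to a family of $\Lambda^{O(m)}$ traces. This family depends only on the automaton, $\Lambda$ and $m$.
\end{lemma}

\begin{proof}
We cut the graph of the run into parts and replay each part from its boundary.

\step{Step 1: The graph is planar.}
Place on a line the initial symbols that are eventually popped, each stack from bottom to top, followed by the steps in order. Join consecutive steps. Join each pop to the push or initial symbol that it removes. Arcs of the same stack do not cross, so we can draw those of one stack above the line and those of the other below. The graph is planar and connected, and its degrees are at most three.

\step{Step 2: The pieces.}
Apply Frederickson's theorem, and assign each vertex to one region containing it. An edge leaving the part assigned to a region is incident to a shared vertex of that region. Hence $O(m)$ edges leave each part.

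At most $N_0/m$ parts contain more than $m$ initial symbols. Their $O(N_0m)$ steps form the exceptional set. The steps of any other part form a piece $X$. Initial symbols have degree one, so $O(m)$ edges have exactly one end in $X$.

\step{Step 3: Replay.}
Describe $X$ by listing:
\begin{itemize}
\item its maximal intervals of time, each with the state at its start;
\item its pops of symbols that were not pushed in $X$, each with its symbol;
\item its pushes whose symbols are popped outside $X$.
\end{itemize}
There are $O(m)$ items, each with $\Lambda^{O(1)}$ possible values.

To recover the trace, run the automaton through the intervals in order, with two initially empty private stacks. A listed push leaves the private stacks alone, and a listed pop uses its listed symbol. All other operations use the private stacks. At every moment, a private stack consists of those symbols of the true stack that were pushed in $X$ and are not popped outside $X$, in the same order. So every unlisted pop returns the correct symbol.
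\end{proof}

The hard program uses Spielman's codes \cite{spi96}, in the following form. There is a constant $\delta\in(0,1]$ such that, for every $d$, there is a matrix $A\in\F_2^{d\times\ell}$ with $\ell=O(d)$ and two properties. First, $y^\top A$ has at least $\delta d$ nonzero entries for every $y\ne0$. Second, $y\mapsto y^\top A$ is computed by an XOR circuit with $O(d)$ wires.

The distance bound persists over any extension field $\F_q$ of $\F_2$, as one sees by expanding $y$ in a basis. Reversing the wires gives a circuit that computes $f\mapsto Af$ over $\F_q$ with $O(d)$ additions.

\begin{lemma}[Outputs of High Rank]\label{lem:rank}
Assume the following:
\begin{itemize}
\item $A$ is as above, $\mu=\lfloor\delta d\rfloor\ge1$, $J\ge1$ and $P=Jd$.
\item $q\ge8JP^2$ is a power of two.
\end{itemize}
Then there are $\gamma_1,\dots,\gamma_\ell\in\F_q$ such that any $\mu$ of the $P$ linear forms
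\[
\lambda_{j,k}(f)=\sum_{i=1}^{\ell}A_{ji}\gamma_i^kf_i\qquad(j\in[d],\ 0\le k<J)
\]
have rank at least $\mu/2$.
\end{lemma}

\begin{proof}
Choose the $\gamma_i$ independently and uniformly. Fix a set $S$ of $\mu$ pairs $(j,k)$. In the matrix of these forms, column $i$ depends only on $\gamma_i$. We reveal $\mu$ columns one at a time, choosing them adaptively.

Before each choice, fewer than $\mu$ columns are known, so some nonzero $y\in\F_q^S$ annihilates them. Extend $y$ by zeros, and pick $k$ with $(y_{j,k})_j\ne0$. The word $(\sum_jy_{j,k}A_{ji})_i$ has at least $\mu$ nonzero entries, so it is nonzero at some unrevealed $i$. Reveal that column. Its inner product with $y$ is a nonzero polynomial in $\gamma_i$ of degree less than $J$. Therefore the column increases the rank, except with conditional probability at most $J/q$.

Rank below $\mu/2$ requires more than $\mu/2$ failures, which has probability at most $2^\mu(J/q)^{\mu/2}$. There are at most $P^\mu$ sets $S$, and $P^\mu2^\mu(J/q)^{\mu/2}=(4JP^2/q)^{\mu/2}<1$.
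\end{proof}

\begin{lemma}[The Hard Program]\label{lem:program}
Fix an integer $\kappa\ge1$ and let $J=n^{\kappa+1}$. There are $d=\Theta(n)$, a field size $q$ with $n\le q\le n^{O(1)}$, and forms as in Lemma~\ref{lem:rank}, together with a $\SUBLEQ_n$ program such that:
\begin{itemize}
\item The program holds an arbitrary $f\in\F_q^\ell$ as data and repeats a sweep forever.
\item A sweep takes $O(P)$ instructions and prints all $P$ values $\lambda_{j,k}(f)$ in a fixed order.
\item A value is printed as a fixed number of digits, and a digit is printed by visiting an instruction reserved for that digit.
\end{itemize}
The implied constants depend only on $\kappa$.
\end{lemma}

\begin{proof}
Let $d=\lfloor cn\rfloor$ with $c\le1$ chosen below, and let $q=8J^3n^2$. Represent elements of $\F_q$ as polynomials over $\F_2$, cut into $O(1)$ digits of $\lfloor(\log n)/4\rfloor$ bits.

Tables of $O(\sqrt n)$ words, accessed through row pointers, give the sum and the polynomial product of any two digits. Reduction modulo the defining polynomial of the field is $\F_2$-linear, so it is a sum of one table entry per digit. Hence field addition and multiplication take $O(1)$ instructions. To print a digit, jump indirectly to its reserved instruction, which jumps back.

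Store $f$, the $\gamma_i$, and the wires of the reversed circuit in evaluation order. A sweep first copies $f$ to a working vector $g$. Then, $J$ times, it computes and prints $Ag$ and replaces each $g_i$ by $\gamma_ig_i$. This takes $O(Jd)$ instructions. The code has constant length and the data occupy $O(d+\sqrt n)$ words, with constants independent of $c$. For small enough $c$, everything fits in $n/2$ words.
\end{proof}

\begin{theorem}[Formal Version of the Lower Bound in Theorem~\ref{thm:one:inf}]\label{thm:onelow}
For every integer $\kappa\ge1$ there is $c_\kappa>0$ such that the following holds for large $n$. If a layer of rank at most one emulates $\SUBLEQ_n$ with range $n^\kappa$ and slowdown $T$, then $T\ge c_\kappa n$.
\end{theorem}

\begin{proof}
We may assume $T\le n$. Implied constants depend on $\kappa$. Run the program of Lemma~\ref{lem:program}, so that $\mu=\Theta(n)$ and $P=\Theta(n^{\kappa+2})$. Let $P'=O(P)$ bound the number of instructions in a sweep.

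\step{Step 1: A fast sweep on the periodic orbit.}
Fix $f$. The orbit lies in a finite set, so it is eventually periodic. The first $j$ sweeps end by time $jTP'$, so infinitely many sweeps last at most $2TP'$ loops. Choose one that lies in the periodic part.

Apply Lemma~\ref{lem:twostack} with $\tau_{\max}=2nP'$. Extend the automaton so that it applies $\mathrm{Out}$, assembles the printed digits and counts the printed values. On completing a value, it enters a state that \emph{announces} the value and its index. This automaton is the same for all $f$. For each $f$, we obtain a run that makes all $P$ announcements, once each, and has
\[
N_0\le N+2,\qquad \nu=O(N+TP)=O(TP).
\]
Lemma~\ref{lem:planar} applies with $\Lambda=n^{O(1)}$. Its family contains at most $n^{Cm}$ traces, for a constant $C$ independent of $m$. Choose $m=\lfloor\mu/(4C)\rfloor=\Theta(n)$.

\step{Step 2: For some $f$, every piece announces few values.}
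A trace with at least $\mu$ announcements fixes the values of $\mu$ specified forms. By Lemma~\ref{lem:rank}, it can occur for at most a fraction $q^{-\mu/2}$ of all $f$. Since
\[
n^{Cm}q^{-\mu/2}\le n^{\mu/4-\mu/2}<1,
\]
there is an $f$ for which every piece makes fewer than $\mu$ announcements.

\step{Step 3: Count the announcements.}
For this $f$,
\[
P\le O(Nm)+\mu\cdot O(1+\nu/m^2)=O(n^{\kappa+1})+O(TP/n).
\]
The first term on the right is $o(P)$. Therefore $T=\Omega(n)$.
\end{proof}

\section{WRITING IN PLACE}\label{app:static}

\begin{theorem}[Writing in Place, Formal Version of Theorem~\ref{thm:static:inf}]\label{thm:static}
Assume the following:
\begin{itemize}
\item A network is a composition of any number of layers $x\mapsto\ReLU(W_lx+b_l)$ of width $N\le B$, with integer weights in $[-B,B]$ and $B\ge2$. Put $r=\sum_l\rank(W_l-I)$.
\item Two levels $\mathrm{lo}<\mathrm{hi}$ and $k$ data coordinates are fixed.
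\item For every $y\in\{\mathrm{lo},\mathrm{hi}\}^k$ and $a\in[k]$, some input with data $y$ yields an output whose data is $y$ with entry $a$ set to $\mathrm{lo}$. This input and all intermediate states have integer entries in $[-B,B]$.
\end{itemize}
Then $r+1=\Omega(\sqrt{k/\log B})$.
\end{theorem}

\begin{proof}
The \emph{transcript} of a pass is the list of vectors $(W_l-I)x^{(l)}$, where $x^{(l)}$ is the input to layer $l$. Each such vector is determined by a fixed set of $\rank(W_l-I)$ of its coordinates. So there are at most $\Lambda=B^{O(r)}$ transcripts.

Given the transcript, coordinate $j$ undergoes a fixed sequence of translations and clippings. Their composition has the form $x\mapsto\max\{x+\alpha_j,\beta_j\}$, where
\[
\alpha=\sum_l\bigl((W_l-I)x^{(l)}+b_l\bigr).
\]
All possible vectors $\alpha$ lie in one linear space of dimension at most $r+1$. From now on we restrict them to the data coordinates.

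\step{Step 1: Each address gives a sparse vector.}
Fix $a$. Among the $2^{k-1}$ strings with $y_a=\mathrm{hi}$, at least $2^{k-1}/\Lambda$ share a transcript. Let $\alpha^{(a)}$ be its vector. Entry $a$ decreases during the pass, so $\alpha^{(a)}_a\ne0$.

If $j\ne a$ and $\alpha^{(a)}_j\ne0$, the map on coordinate $j$ has at most one fixed point. So all these strings agree at $j$. They also agree at $a$, and hence on the whole support of $\alpha^{(a)}$. This support therefore has size at most $1+\log\Lambda$.

\step{Step 2: Count dimensions.}
Choose a basis of the span of $\alpha^{(1)},\dots,\alpha^{(k)}$ from among these vectors. It has at most $r+1$ members. Their supports cover $[k]$, because $\alpha^{(a)}_a\ne0$ for every $a$. Thus
\[
k\le(r+1)(1+\log\Lambda)=O\bigl((r+1)^2\log B\bigr).\qedhere
\]
\end{proof}

\end{document}
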